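# The Price of Unknown Distances in Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\ell$-smooth convex-concave minimax problem can be solved to accuracy $\epsilon$ with $\tilde O(\ell D_xD_y/\epsilon)$ gradient evaluations, where $D_x$ and $D_y$ bound the distances of the two players from a saddle point (Lin et al., 2020). The algorithm is tuned to both distances. We determine, up to absolute constants, the cost of not knowing them. Suppose that $(D_x,D_y)$ is known only to lie in a downward-closed planar region. The deterministic gradient complexity is then $\ell/\epsilon$ times an area. It is the area of the largest inscribed rectangle if the distances are disclosed before the queries, of the region itself if they are disclosed after the queries, and of the bounding rectangle if they are never disclosed. Thus grid search is optimal in the second case, and the third case can square the complexity. The lower bounds hold for quadratic functions. For general smooth functions, the first and third extend to randomized algorithms. In contrast, unknown strong-convexity and strong-concavity moduli leave the leading factor $\sqrt{\kappa_x\kappa_y}$ unchanged.

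## 1 Introduction

Consider an $\ell$-smooth function $f:\mathbb R^m\times\mathbb R^n\to\mathbb R$, convex in its first argument and concave in its second, and the unconstrained problem

$$\min_{x\in\mathbb R^m}\ \max_{y\in\mathbb R^n}\ f(x,y).\tag{1}$$

We start at the origin and assume that some saddle point satisfies $\|x^\star\|\le D_x$ and $\|y^\star\|\le D_y$. When $f$ is a Lagrangian, one of these numbers measures the solution and the other measures the multipliers. They can differ by orders of magnitude.

The extragradient method reaches duality gap $\epsilon$ after $O(\ell(D_x^2+D_y^2)/\epsilon)$ gradient evaluations (Nemirovski, 2004). Lin, Jin and Jordan (2020, Corollary 5.3) replaced the sum of squares by a product. Their bound $\tilde O(\ell D_xD_y/\epsilon)$ matches the lower bound of Ouyang and Xu (2021) up to logarithms. They obtain it by regularizing the players with weights of order $\epsilon/D_x^2$ and $\epsilon/D_y^2$, so the algorithm needs the ratio $D_x/D_y$. In their setting this ratio can be read from the bounded feasible sets. In problem (1) it is a property of the unknown solution.

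Smooth minimization has no such difficulty, because one run of accelerated gradient descent is optimal for all initial distances at once. This leads to the following question:

> **Can a first-order algorithm attain the product rate without being told how the product splits between the players?**

We show that it cannot, and we find the exact price. Let $\mathcal S$ be the set of pairs $(D_x,D_y)$ considered possible, and let $\mathcal S^\downarrow=\bigcup_{(s,t)\in\mathcal S}[0,s]\times[0,t]$. Define

$$A_{\rm in}=\max_{(s,t)\in\mathcal S}st,\qquad A=\operatorname{area}(\mathcal S^\downarrow),\qquad A_{\rm out}=\Big(\max_{(s,t)\in\mathcal S}s\Big)\Big(\max_{(s,t)\in\mathcal S}t\Big).\tag{2}$$

Our main result is that these three areas give the complexity when the distances are disclosed before the queries, after the queries, or never. The first case is essentially known. To our knowledge, the best earlier lower bound in the other two was the inherited bound $\Omega(\ell A_{\rm in}/\epsilon)$.

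The three answers can be very different. Take $r=\sqrt{\epsilon/\ell}$ and $\mathcal S=\{(s,t):s,t\ge r,\ st\le Mr^2\}$ with $M\ge2$. The complexities are then

$$\Theta(M),\qquad\Theta(M\log M),\qquad\Theta(M^2).$$

The last is the complexity of untuned extragradient. On this set, the whole gain of the product rate depends on knowing the ratio.

For comparison, we also treat unknown moduli $\mu_x$ and $\mu_y$. The reduction of Lin et al. (2020) turns distances into moduli, which suggests that the two kinds of ignorance should cost the same. They do not: a restart rule can identify which of the two moduli it has overestimated. Table 1 collects the bounds.

**Table 1.** Gradient complexities, with $\kappa_x=\ell/\mu_x$ and $\kappa_y=\ell/\mu_y$.

| Setting | Reference | Gradient complexity |
|---|---|---|
| Distances disclosed before the queries | Lin et al. (2020) | $\tilde O(\ell A_{\rm in}/\epsilon)$ |
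| | Ouyang and Xu (2021) | $\Omega(\ell A_{\rm in}/\epsilon)$ |
| Distances disclosed after the queries | **Theorem 5.1** | $\Theta(\ell A/\epsilon)$ |
| Distances never disclosed | Nemirovski (2004) | $O(\ell\max_{\mathcal S}(s^2+t^2)/\epsilon)$ |
| | **Theorems 5.1 and A.1** | $\Theta(\ell A_{\rm out}/\epsilon)$ |
| Moduli known | Lin et al. (2020); Kovalev and Gasnikov (2022) | $\tilde O(\sqrt{\kappa_x\kappa_y})$ |
| Moduli unknown | Theorem 6.1 | $\tilde O(\sqrt{\kappa_x\kappa_y})$ |

## 2 Related work

For problems with known parameters, Wang and Li (2020) refined the bounds of Lin et al. (2020), and Kovalev and Gasnikov (2022) removed the extra logarithms in the strongly-convex-strongly-concave setting. Lan and Li (2023) developed a related catalyst scheme. Podlipnova et al. (2026) settled the complexity with separate smoothness constants for each block. Our solver in Section 4 is a variant of these methods. It combines relative-error proximal acceleration (Monteiro and Svaiter, 2013) with an anchored inner solver, as Kovalev and Gasnikov do. We analyze it in full because our main theorem needs a bound without logarithms.

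For unknown parameters, Diakonikolas (2020) treated monotone inclusions with a single distance and a single modulus, and Lan et al. (2023) treated minimization. Ke et al. (2026) recently gave parameter-free methods for composite minimax problems, and we claim no priority for the rates in Section 6. The ratio of primal to dual step sizes is a familiar tuning parameter in the method of Chambolle and Pock (2011). Practical rules adjust it from residuals (Goldstein et al., 2015) or from distances traveled (Applegate et al., 2021). Theorem 5.1 limits what any such rule can guarantee for the gap or the optimal value. Carmon and Hinder (2024) proved that adaptivity has a price in stochastic convex optimization. The price studied here arises with exact gradients.

For lower bounds, we use the resisting-oracle method, applied to linear equations by Nemirovsky (1992) and to saddle-point problems by Ouyang and Xu (2021) and Zhang et al. (2022). A single shift operator underlies the fixed-point lower bound of Park and Ryu (2022). Our new tool is a resisting oracle that runs many shifts together and bounds the total progress that one query can make on all of them. The randomized extension uses the robust chain technique of Woodworth and Srebro (2016) and Carmon et al. (2020).

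## 3 Preliminaries

**Notation.** Vector norms are Euclidean. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We write $z=(x,y)$, and $f^\star$ is the value of $f$ at a saddle point. The symbols $O,\Omega,\Theta$ hide absolute constants, and $\tilde O$ also hides logarithms.

### 3.1 Minimax optimization with unknown distances

A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. Let $\mathcal F(s,t)$ be the class of $\ell$-smooth convex-concave functions, in any dimension, that have a saddle point with $\|x^\star\|\le s$ and $\|y^\star\|\le t$. We call $(s,t)$ the *radii*. A query at $z$ returns $f(z)$ and $\nabla f(z)$, and query points are unrestricted.

We measure accuracy by the restricted duality gap (Nesterov, 2007; Chambolle and Pock, 2011).

**Definition 3.1.** A point $(\hat x,\hat y)$ is an *$\epsilon$-saddle point at radii $(s,t)$* if

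$$\max_{\|y\|\le t}f(\hat x,y)-\min_{\|x\|\le s}f(x,\hat y)\le\epsilon .$$

A number $\hat V$ is an *$\epsilon$-value* if $|\hat V-f^\star|\le\epsilon$.

The second criterion does not mention the radii. Our main theorem holds for each criterion separately.

In the lower bounds, the *error at a saddle point* $(x^\star,y^\star)$ means $f(\hat x,y^\star)-f(x^\star,\hat y)$ for a point and $|\hat V-f^\star|$ for a number. If the saddle point lies within the radii, an error above $\epsilon$ violates Definition 3.1.

**Definition 3.2.** Let $\mathcal S\subset(0,\infty)^2$ be nonempty and compact. A deterministic algorithm is given $\ell,\epsilon,\mathcal S$ and must succeed for every $(s,t)\in\mathcal S$ and every $f\in\mathcal F(s,t)$. The least sufficient number $N\ge1$ of queries is denoted by

- $N_{\rm before}$, if $(s,t)$ is disclosed before the first query;
- $N_{\rm after}$, if $(s,t)$ is disclosed between the last query and the output;
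- $N_{\rm never}$, if $(s,t)$ is not disclosed.

The second protocol models a parameter sweep whose result is chosen in hindsight. Runs may share information in any way, and the output may be any function of all the answers.

### 3.2 The fast extragradient method

Let $g$ be $L$-smooth and convex-concave, and put $G=(\nabla_xg,-\nabla_yg)$. The following method of Lee and Kim (2021), which we call FEG, builds on the anchoring of Yoon and Ryu (2021):

$$z_{i+1/2}=z_i+\frac{z_0-z_i}{i+1}-\frac{i}{i+1}\frac{G(z_i)}L,\qquad z_{i+1}=z_i+\frac{z_0-z_i}{i+1}-\frac{G(z_{i+1/2})}L .$$

**Theorem 3.3** (Lee and Kim, 2021). *If $g$ has a saddle point $z^\star$, then $\|\nabla g(z_M)\|\le2L\|z_0-z^\star\|/M$ for every $M\ge1$.*

## 4 A Solver with Two Weights

All our upper bounds use one solver, which takes a weight for each player.

**Algorithm 1.** $\mathrm{Solve}(f,z_0,a,b)$, for $0<a\le b\le\ell$.

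1. Set $K=\lceil2\sqrt{b/a}\,\rceil$, $M=\lceil20\ell/b\rceil$, $w_k=k/2$, $W_k=k(k+1)/4$ and $v_0=x_0$. Let $\varphi(x,y)=f(x,y)-\frac b2\|y-y_0\|^2$.
2. For $k=1,\dots,K$:
   - Set $c_k=(W_{k-1}x_{k-1}+w_kv_{k-1})/W_k$.
   - Obtain $z_k=(x_k,y_k)$ by $M$ steps of FEG with $L=2\ell$ on $\varphi+\frac b2\|x-c_k\|^2$, starting from $(c_k,y_{k-1})$.
   - Set $v_k=v_{k-1}-(w_k/b)\nabla_x\varphi(z_k)$.
3. Output $\hat x=x_K$, $\hat y=\sum_kw_ky_k/W_K$ and $\hat V=\varphi(z_K)+\|\nabla_y\varphi(z_K)\|^2/b$.

If $a>b$, we exchange the players, apply the algorithm to $-f$, and negate $\hat V$.

**Theorem 4.1.** *Let $f$ be $\ell$-smooth and convex-concave, and let $a,b\in(0,\ell]$. Algorithm 1 makes at most $129\,\ell/\sqrt{ab}$ queries. For all $x$ and $y$, its output satisfies*

$$f(\hat x,y)-\frac b2\|y-y_0\|^2\ \le\ \hat V\ \le\ f(x,\hat y)+\frac a2\|x-x_0\|^2.\tag{3}$$

For $s,t\ge\sqrt{\epsilon/\ell}$, we say that the solver is *tuned to $(s,t)$* when $z_0=0$, $a=\epsilon/s^2$ and $b=\epsilon/t^2$. It then returns an $\epsilon$-saddle point at radii $(s,t)$ with at most $129\,\ell st/\epsilon$ queries. If $f\in\mathcal F(s,t)$, inserting the saddle point in (3) shows that $\hat V$ is an $\epsilon$-value. One run therefore covers the rectangle $[0,s]\times[0,t]$ at a cost proportional to its area.

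## 5 Adapting to Unknown Distances

In this section we show that covering $\mathcal S$ by rectangles is the best that an algorithm can do. We state the result first and then describe the two lower bounds behind it.

**Theorem 5.1.** *Let $\mathcal S$ be a nonempty compact subset of $[\sqrt{\epsilon/\ell},\infty)^2$. For either criterion in Definition 3.1,*

$$N_{\rm before}=\Theta\Big(\frac{\ell A_{\rm in}}\epsilon\Big),\qquad N_{\rm after}=\Theta\Big(\frac{\ell A}\epsilon\Big),\qquad N_{\rm never}=\Theta\Big(\frac{\ell A_{\rm out}}\epsilon\Big).$$

*The lower bounds hold even if $f$ is promised to be quadratic.*

Every compact subset of $(0,\infty)^2$ satisfies the size assumption once $\epsilon$ is small enough. The constants do not depend on the shape of $\mathcal S$.

### 5.1 Distances never disclosed

**Theorem 5.2.** *Let $\ell,s,t>0$. For every deterministic algorithm that makes $N$ queries, there is an $\ell$-smooth convex-concave quadratic with a saddle point such that*

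$$\big(\|x^\star\|\le s\ \text{ and }\ y^\star=0\big)\quad\text{or}\quad\big(x^\star=0\ \text{ and }\ \|y^\star\|\le t\big),$$

*and the error of the algorithm at this saddle point is at least $\ell st/(64(N+1))$.*

Take $s=t=D$. One player is promised to start at an optimal strategy. If we know which one, finding $f^\star$ is a smooth minimization problem, with error $O(\ell D^2/N^2)$. If we do not, the error is $\Omega(\ell D^2/N)$, just as without the promise.

To see the mechanism, maximize $y_1-y_1^2/2$ subject to $y_1=\dots=y_n$. The solution has norm $\sqrt n$, the multipliers vanish, and the value is $1/2$. Now add the constraint $y_n=0$. The solution vanishes, the multipliers have norm $\sqrt n$, and the value is $0$. A single constraint at the far end of the chain moves all the distance from one player to the other.

### 5.2 Distances disclosed after the queries

For the middle bound we use one chain for each dyadic ratio of the radii. A direct sum of chains on known subspaces would not be hard, since one query would advance them all. The next lemma instead makes the chains share one budget.

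**Lemma 5.3.** *Let $J$ be a finite set, $\gamma>0$, and $\beta_j\ge1$ for $j\in J$. Fix a deterministic strategy that makes $N$ queries in $\mathbb R^d\times\mathbb R^d$, where $d\ge|J|+4N+1$. There are numbers $\nu_j\ge0$ with*

$$\sum_{j\in J}\nu_j^2\le|J|+N,\tag{4}$$

*and $4$-smooth convex-concave quadratics $f_I$, indexed by $I\subseteq J$, such that:*

*(a) All the $f_I$ give the strategy the same answers.*

*(b) Each $f_I$ has a saddle point with*

$$\|x_I^\star\|\le\gamma\sum_{j\notin I}\frac{\nu_j}{\beta_j},\qquad\|y_I^\star\|\le\sqrt2\,\gamma\sum_{j\in I}\beta_j\nu_j .$$

*(c) If $I$ and $I'$ differ in exactly one element, every output has error at least $\gamma^2/8$ for one of $f_I$ and $f_{I'}$, at the saddle point in (b).*

The number $\nu_j^2$ measures how far chain $j$ has been explored. Inequality (4) allows one unit of progress per query, however the query mixes the chains. If $N$ is small compared with $\ell A/\epsilon$, some ratio and its neighbors have received too little work, and the adversary discloses radii covering that ratio.

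## 6 Adapting to Unknown Moduli

We now show that unknown curvature carries no polynomial price.

### 6.1 Strongly-convex-strongly-concave setting

Write $\|z\|_{a,b}^2=a\|x\|^2+b\|y\|^2$.

**Algorithm 2.** $\mathrm{Restart}(f,\ell,\delta)$.

1. Set $a=b=\ell$.
2. Begin a phase with $z_0=0$. For $i=1,2,\dots$:
   - Let $z_i$ be the point returned by $\mathrm{Solve}(f,z_{i-1},a,b)$, and let $d_i=\|z_i-z_{i-1}\|_{a,b}$.
   - If $\|\nabla f(z_i)\|\le\delta$, output $z_i$.
   - If $i\ge2$ and $d_i>d_{i-1}/2$, go to Step 3.
3. Halve $a$ if $a\|x_i-x_{i-1}\|^2\ge b\|y_i-y_{i-1}\|^2$, and halve $b$ otherwise. Return to Step 2.

**Theorem 6.1.** *Let $f$ be $\ell$-smooth, $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$. Algorithm 2, which is given neither modulus, returns a point with $\|\nabla f\|\le\delta$. The number of queries is*

$$O\left(\sqrt{\kappa_x\kappa_y}\,\log\Big(2+\frac{\max\{\kappa_x,\kappa_y\}\,\|\nabla f(0)\|}{\delta}\Big)\right).$$

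The duality gap of the output over the whole space is at most $\delta^2/(2\min\{\mu_x,\mu_y\})$. A crude lower bound on the moduli thus suffices for an $\epsilon$-saddle point, and it enters only the logarithm.

The difference from Section 5 is that a failed run identifies the parameter at fault: the player who moved more has less curvature than the algorithm assumed. In Theorem 5.2, the same answers are consistent with either player being far from the solution.

### 6.2 Strongly-convex-concave setting

**Corollary 6.2.** *Let $f$ be $\ell$-smooth, $\mu_x$-strongly convex in $x$ and concave in $y$. There is an algorithm, given only $\ell$, $\epsilon$ and some $\mu_0\in(0,\mu_x]$, with the following property for every $t\ge\sqrt{\epsilon/\ell}$. After $\tilde O(t\sqrt{\kappa_x\ell/\epsilon})$ queries, and at all later times, its current output is an $\epsilon$-saddle point at radii $(s,t)$ for every $s$. The dependence on $\mu_0$ and $\|\nabla f(0)\|$ is logarithmic.*

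Up to logarithms, this is the tuned rate of Lin et al. (2020, Corollary 5.2).

## 7 Conclusions

We have characterized the gradient complexity of smooth convex-concave optimization under an arbitrary compact set of possible distances. An algorithm that must commit to one answer can do no better than tuning to the bounding rectangle. An algorithm that may choose in hindsight can do no better than independent runs over a grid of ratios. Both statements hold up to constant factors. We proved the second only for deterministic algorithms, and it remains open whether randomization lets runs at different ratios share work.

## A Additional Lower Bounds

This appendix states three extensions of Section 5. They are proved in Appendix E.

**Theorem A.1** (Randomized algorithms). *There is an absolute constant $c>0$ with the following property. Let $\ell,s,t,\eta>0$ and $N\ge1$. For every randomized algorithm that makes $N$ queries, there is an $\ell$-smooth convex-concave function with a saddle point within radii $(s,\eta)$ or $(\eta,t)$, at which the error is at least $c\,\ell st/N$ with probability at least $0.45$. Consequently, the bounds on $N_{\rm before}$ and $N_{\rm never}$ hold for randomized algorithms that succeed with probability $2/3$.*

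**Proposition A.2** (Lists). *The lower bound on $N_{\rm after}$ for $\epsilon$-saddle points remains valid if the algorithm outputs a list of points, of any length independent of the dimension, and only one of them has to succeed.*

**Proposition A.3** (Linear programs). *The lower bounds of Theorem 5.1 also hold for estimating the value of a linear program*

$$\max\{\langle\bar c,y\rangle:\ By=0,\ y_j\le\bar u_j\ \text{for }j\in J\},\qquad\|B\|\le\ell.$$

*Here $\bar c$, $\bar u$ and $J$ are given, and a query returns one product with $B$ and one with $B^\top$. The radius $t$ bounds an optimal solution, and $s$ bounds an optimal multiplier for $By=0$.*

## B Proof of Theorem 4.1

By symmetry, assume $a\le b$. The number of queries is at most $K(2M+1)\le3\sqrt{b/a}\cdot43\ell/b$, as claimed. We first bound the inner error and then telescope the outer loop.

**Part I.** The function $g=\varphi+\frac b2\|x-c_k\|^2$ is $2\ell$-smooth, and its saddle operator is $b$-strongly monotone. Let $z^\star_g$ be its saddle point and let $z'=(c_k,y_{k-1})$. Theorem 3.3 gives

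$$\|\nabla g(z_k)\|\le\frac b5\|z'-z_g^\star\|\le\frac b5\|z'-z_k\|+\frac15\|\nabla g(z_k)\|.$$

Put $p_k=\nabla_x\varphi(z_k)$, $q_k=\nabla_y\varphi(z_k)$ and $r_k=p_k+b(x_k-c_k)$. Rearranging and squaring, we get

$$\|r_k\|^2+\|q_k\|^2\le\frac{b^2}{16}\big(\|x_k-c_k\|^2+\|y_k-y_{k-1}\|^2\big).\tag{5}$$

**Part II.** Let $V_k=\varphi(z_k)+\|q_k\|^2/b$ for $k\ge1$, and let $V_0=0$. By strong concavity and Young's inequality,

$$\varphi(x_k,y)\le V_k-\frac b4\|y-y_k\|^2\qquad\text{for all }y\text{ and all }k\ge1.\tag{6}$$

Taking $k=K$ proves the left inequality in (3).

Now fix $x$. Convexity of $\varphi(\cdot,y_k)$ and (6) give

$$\varphi(z_k)\le V_{k-1}-\frac b4\|y_k-y_{k-1}\|^2+\langle p_k,x_k-x_{k-1}\rangle\qquad(k\ge2),$$

$$\varphi(z_k)\le f(x,y_k)-\frac b2\|y_k-y_0\|^2+\langle p_k,x_k-x\rangle\qquad(k\ge1).$$

Add these with weights $W_{k-1}$ and $w_k$. We have $W_0=0$, $w_1=W_1$, and $W_{k-1}\ge W_k/3$ for $k\ge2$. Hence, for all $k\ge1$,

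$$W_k\varphi(z_k)\le W_{k-1}V_{k-1}+w_kf(x,y_k)+W_k\langle p_k,x_k-c_k\rangle+w_k\langle p_k,v_{k-1}-x\rangle-\frac{bW_k}{12}\|y_k-y_{k-1}\|^2 .$$

The update of $v_k$ and the inequality $w_k^2\le W_k$ imply

$$w_k\langle p_k,v_{k-1}-x\rangle\le\frac b2\big(\|v_{k-1}-x\|^2-\|v_k-x\|^2\big)+\frac{W_k}{2b}\|p_k\|^2 .$$

Moreover, $\langle p_k,x_k-c_k\rangle+\frac1{2b}\|p_k\|^2=\frac1{2b}\|r_k\|^2-\frac b2\|x_k-c_k\|^2$. Therefore $\Gamma_k=W_kV_k+\frac b2\|v_k-x\|^2$ satisfies

$$\Gamma_k-\Gamma_{k-1}-w_kf(x,y_k)\le W_k\Big(\frac{\|r_k\|^2}{2b}+\frac{\|q_k\|^2}b-\frac b2\|x_k-c_k\|^2-\frac b{12}\|y_k-y_{k-1}\|^2\Big).$$

The right side is nonpositive by (5). Summing over $k$ and using concavity of $f(x,\cdot)$ yields

$$W_KV_K\le W_Kf(x,\hat y)+\frac b2\|x-x_0\|^2.$$

Since $W_K\ge b/a$, the right inequality in (3) follows. ∎

## C Proofs for Unknown Distances

### C.1 Proof of Lemma 5.3

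Fix orthonormal vectors $(e_j)_{j\in J}$ in $\mathbb R^d$. Let $\mathcal E$ be their span, and write $y_j=\langle e_j,y\rangle$. All our functions have the form

$$f(x,y)=h(y)-\langle y,(\mathrm{Id}-T)x\rangle,\qquad h(y)=\sum_{j\in J}\Big(\frac{\gamma y_j}{\beta_j}-\frac{y_j^2}{2\beta_j^2}\Big),\tag{7}$$

with $\|T\|\le\sqrt2$. They are convex-concave, and their Hessians have norm at most $2+\sqrt2<4$. The answer at $(x,y)$ depends on $T$ only through $Tx$ and $T^\top y$.

The proof has three parts. We construct the answers, bound the progress they allow, and then complete the matrix $T$.

**Part I.** Call a unit vector *fresh* if it is orthogonal to $\mathcal E$, to both components of every query so far (including the current one), and to all earlier fresh vectors. We use at most two fresh vectors per query and one at the end, so the assumed dimension suffices.

The oracle maintains subspaces $\mathcal D$ and $\mathcal R$ with $\mathcal R\perp\mathcal E$. It maintains a matrix $Q$ that maps $\mathcal D$ isometrically onto $\mathcal R$ and vanishes on $\mathcal D^\perp$. It also maintains a linear map $U:\mathcal E\to\mathbb R^d$ such that

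$$(\mathrm{Id}-Q)Up=p\qquad\text{for all }p\in\mathcal E.\tag{8}$$

Initially $\mathcal D=\mathcal R=\{0\}$, $Q=0$ and $Up=p$. The spaces $\mathcal D$ and $\mathcal R$ and the range of $U$ always lie in the span of $\mathcal E$, the queries and the fresh vectors already used. On a query $(x,y)$, the oracle performs two steps.

1. If $x\notin\mathcal D$, let $v$ be the normalized component of $x$ orthogonal to $\mathcal D$, and choose a fresh $g$. Set $Q\leftarrow Q+gv^\top$ and $U\leftarrow U+gv^\top U$. Add $v$ to $\mathcal D$ and $g$ to $\mathcal R$.
2. If $y\notin\mathcal E\oplus\mathcal R$, let $v$ be the normalized component of $y$ orthogonal to $\mathcal E\oplus\mathcal R$, and choose a fresh $g$. Set $Q\leftarrow Q+vg^\top$. Add $g$ to $\mathcal D$ and $v$ to $\mathcal R$.

Both steps preserve the stated properties of $Q$. Step 1 preserves (8) because $Qg=0$ and $v^\top g=0$ imply

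$$(\mathrm{Id}-Q-gv^\top)(U+gv^\top U)=(\mathrm{Id}-Q)U.$$

Step 2 preserves (8) because $g^\top U=0$.

The oracle now answers using $T=Q$. From this time on, $x\in\mathcal D$ and $y\in\mathcal E\oplus\mathcal R$. Every later change to the matrix, including the one in Part III, adds a term $\xi\zeta^\top$ with

$$\xi\perp\mathcal E\oplus\mathcal R,\qquad\zeta\perp\mathcal D.\tag{9}$$

Such a term changes no earlier answer.

**Part II.** Let $\Pi$ be the orthogonal projection onto $\mathcal D^\perp$. By (8), $Up=p+QUp$, and the two summands are orthogonal. Hence

$$\|Up\|^2=\|p\|^2+\|(\mathrm{Id}-\Pi)Up\|^2,\qquad\text{that is,}\qquad\|\Pi Up\|=\|p\|.\tag{10}$$

Thus $\Pi U$ is an isometry on $\mathcal E$ at all times.

In Step 1, the vector $g$ is orthogonal to the range of $U$, and $\Pi v=v$. So $\|U\|_F^2$ increases by

$$\|U^\top v\|^2=\|(\Pi U)^\top v\|^2\le1.$$

Step 2 does not change $U$. Since $\|U\|_F^2=|J|$ initially, the final values $\nu_j=\|Ue_j\|$ satisfy (4).

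**Part III.** After the last query, choose a fresh $g$. For $I\subseteq J$, put

$$p_I=\gamma\sum_{j\in I}\beta_je_j,\qquad q_I=\gamma\sum_{j\notin I}\frac{e_j}{\beta_j}.$$

These vectors are orthogonal, and $\nabla h(p_I)=q_I$. Let $f_I$ be the function (7) with matrix $T_I$, where $T_\emptyset=Q$ and

$$T_I=Q+g\Big(g+\frac{\Pi Up_I}{\|p_I\|}\Big)^{\!\top}\qquad(I\ne\emptyset).$$

The added term satisfies (9), which proves (a). It has norm $\sqrt2$ by (10), and its row and column spaces are orthogonal to those of $Q$. Hence $\|T_I\|\le\sqrt2$.

Define

$$x_I^\star=Uq_I,\qquad y_I^\star=Up_I+\|p_I\|\,g.$$

Since $\Pi U$ is an isometry, $\langle\Pi Up_I,Uq_I\rangle=\langle p_I,q_I\rangle=0$. Together with (8), this gives $(\mathrm{Id}-T_I)x_I^\star=q_I$.

Next, $Q^\top Up_I=Q^\top(p_I+QUp_I)=(\mathrm{Id}-\Pi)Up_I$ and $Q^\top g=0$. It follows that

$$T_I^\top y_I^\star=(\mathrm{Id}-\Pi)Up_I+\|p_I\|g+\Pi Up_I=y_I^\star.$$

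Finally, the projection of $y_I^\star$ onto $\mathcal E$ is $p_I$, so $\nabla h(y_I^\star)=q_I$. Both partial gradients of $f_I$ therefore vanish at $(x_I^\star,y_I^\star)$, which is a saddle point. By (10), $\|y_I^\star\|^2=\|Up_I\|^2+\|p_I\|^2\le2\|Up_I\|^2$. The triangle inequality now proves (b).

The same identities give $f_I(\hat x,y_I^\star)=h(p_I)$ and $f_I(x_I^\star,\hat y)=h(\hat y)-\langle q_I,\hat y\rangle$. Consequently,

$$f_I^\star=\frac{\gamma^2|I|}2,\qquad f_I(\hat x,y_I^\star)-f_I(x_I^\star,\hat y)=\frac12\sum_{j\in J}\Big(\frac{\hat y_j}{\beta_j}-\gamma\mathbf 1_{j\in I}\Big)^2.$$

Suppose that $I$ and $I'$ differ only in $j$. The number $\hat y_j/\beta_j$ is at distance at least $\gamma/2$ from one of $0$ and $\gamma$. Any $\hat V$ is at distance at least $\gamma^2/4$ from one of the two saddle values. This proves (c). ∎

### C.2 Proof of Theorem 5.2

Exchanging the players if necessary, assume $t\ge s$. Apply Lemma 5.3 with a single index, $\beta=\sqrt{t/s}$ and $\gamma^2=st/(2(N+1))$, and multiply the functions and the oracle's answers by $\ell/4$. We have $\nu^2\le N+1$.

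For $I=\emptyset$, part (b) gives $\|x^\star\|\le s$ and $y^\star=0$. For $I=J$, it gives $x^\star=0$ and $\|y^\star\|\le t$. The algorithm produces the same output on both functions. On one of them, its error is at least $(\ell/4)\gamma^2/8=\ell st/(64(N+1))$. ∎

### C.3 Proof of Theorem 5.1

Replacing $f(z)$ by $(4/\epsilon)f(\sqrt{\epsilon/\ell}\,z)$ multiplies all areas by $\ell/\epsilon$. We may therefore assume $\ell=\epsilon=4$ and $\mathcal S\subset[1,\infty)^2$. Let $\bar s$ and $\bar t$ be the largest first and second coordinates in $\mathcal S$.

**Part I: the first and third bounds.** For the upper bounds, tune the solver to the disclosed radii or to $(\bar s,\bar t)$, respectively. This gives $N_{\rm before}\le129A_{\rm in}$ and $N_{\rm never}\le129A_{\rm out}$.

By Theorem 5.2, an algorithm with error at most $4$ on both types of instance must have $N+1\ge st/64$, and hence $N\ge st/128$. For $N_{\rm before}$, disclose a pair with $st=A_{\rm in}$. Both types then belong to $\mathcal F(s,t)$. For $N_{\rm never}$, use $(s,t)=(\bar s,\bar t)$. Each type is admissible for some pair in $\mathcal S$, and the algorithm is not told which.

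**Part II: discretizing the area.** For $j\in\mathbb Z$, let $(s_j,t_j)$ be the farthest point of $\mathcal S^\downarrow$ on the ray $t=4^js$. Put $n_j=s_jt_j$, so that $s_j=2^{-j}\sqrt{n_j}$ and $t_j=2^j\sqrt{n_j}$.

Given $(s,t)\in\mathcal S^\downarrow$ with $s,t>0$, choose $j$ with $4^j/2\le t/s\le2\cdot4^j$. Let $\sigma=\min\{s,4^{-j}t\}$. Then $(\sigma,4^j\sigma)\in\mathcal S^\downarrow$, so $\sigma\le s_j$. This implies

$$s\le2s_j,\qquad t\le2t_j.\tag{11}$$

Conversely, the triangles with vertices $(0,0)$, $(s_j,t_j)$ and $(s_j,t_j/4)$ lie in $\mathcal S^\downarrow$ and have disjoint interiors. Their areas are $3n_j/8$. Hence

$$\frac38\sum_jn_j\le A\le4\sum_jn_j.\tag{12}$$

For each $j$ assigned in this way to a point of $\mathcal S$, run the solver tuned to $(2s_j,2t_j)$. By (11), these radii are at least $1$, and every pair that can be disclosed is covered by a known run. By (12), the total cost is $O(A)$.

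**Part III: the lower bound on $N_{\rm after}$.** Suppose that an algorithm succeeds with $N$ queries. Let $J=\{j\ge0:n_j\ge1296\}$, which is finite by (12). We claim that

$$\sum_{j\in J}n_j<1296N.\tag{13}$$

Assume otherwise. The queries do not depend on the radii, so we can apply Lemma 5.3 with $\gamma=6$ and $\beta_j=2^j$. Define

$$m_j=\sum_{i\in J}2^{-|i-j|}\nu_i .$$

The kernel $2^{-|i|}$ has sum $3$. Young's convolution inequality and (4) therefore give

$$\sum_{j\in J}72\,m_j^2\le648\,(|J|+N)\le\sum_{j\in J}n_j .$$

Choose $j\in J$ with $72m_j^2\le n_j$. Let $I=\{i\in J:i\le j\}$ and $I'=\{i\in J:i<j\}$. By Lemma 5.3(b), the saddle points of both $f_I$ and $f_{I'}$ satisfy

$$\|x^\star\|\le6\sum_{i\ge j}2^{-i}\nu_i\le6\cdot2^{-j}m_j\le s_j,\qquad\|y^\star\|\le6\sqrt2\sum_{i\le j}2^i\nu_i\le6\sqrt2\cdot2^jm_j\le t_j .$$

Disclose a point of $\mathcal S$ that dominates $(s_j,t_j)$. Both functions are admissible, and the algorithm gives the same output on both. On one of them its error is at least $36/8>4$. This contradiction proves (13).

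It remains to bound the terms with $j\ge0$ outside $J$. If $4^j\le\bar t$, then $(1,4^j)\in\mathcal S^\downarrow$ and $n_j\ge4^j$. At most six such indices lie outside $J$. If $4^j>\bar t$, then $n_j=\bar t^{\,2}4^{-j}$, and the terms of this geometric sequence below $1296$ sum to at most $1728$. Thus

$$\sum_{j\ge0}n_j\le1296N+10^4.$$

Exchanging the players gives the same bound for $j\le0$. By (12), $A=O(N)$. ∎

## D Proofs for Unknown Moduli

### D.1 Proof of Theorem 6.1

Within a phase, (3) gives

$$f(x_i,y)-f(x,y_i)\le\tfrac12\|z-z_{i-1}\|_{a,b}^2\qquad\text{for all }z=(x,y).\tag{14}$$

We show first that the weights stay large and then that the phases are short.

**Part I.** Suppose that $d_i>d_{i-1}/2$. Write $(\Delta x,\Delta y)=z_i-z_{i-1}$. Add (14) for the indices $i$ and $i-1$, both at $z=(z_i+z_{i-1})/2$. Strong convexity and strong concavity at the midpoint yield

$$\frac{\mu_x\|\Delta x\|^2+\mu_y\|\Delta y\|^2}4\le\frac12\Big(\frac{d_i}2\Big)^2+\frac12\Big(d_{i-1}+\frac{d_i}2\Big)^2\le\frac{13}4d_i^2 .$$

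If the algorithm chooses to halve $a$, then $0<d_i^2\le2a\|\Delta x\|^2$, so $\mu_x\le26a$ before the halving. The same argument applies to $b$. Hence $a\ge\mu_x/52$ and $b\ge\mu_y/52$ throughout. In particular, there are finitely many phases.

**Part II.** Insert $x=x_i-\nabla_xf(z_i)/(3\ell)$ and $y=y_i+\nabla_yf(z_i)/(3\ell)$ in (14). Smoothness and $a,b\le\ell$ give

$$\frac5{18\ell}\|\nabla f(z_i)\|^2\le d_i^2+\frac1{9\ell}\|\nabla f(z_i)\|^2,\qquad\text{so}\qquad\|\nabla f(z_i)\|\le\sqrt{6\ell}\,d_i .$$

Let $\mu=\min\{\mu_x,\mu_y\}$ and $G_0=\|\nabla f(0)\|$. Taking $i=1$ and $z=0$ in (14) gives $\frac\mu2\|z_1\|^2\le G_0\|z_1\|$. Hence $d_1\le2\sqrt\ell\,G_0/\mu$. As long as the steps keep halving, we have

$$\|\nabla f(z_i)\|\le10\,(\ell/\mu)\,G_0\,2^{-i}.$$

Each phase therefore makes $O(\log(2+\ell G_0/(\mu\delta)))$ calls to the solver. The bound $O(\ell/\sqrt{ab})$ on the cost of a call grows by a factor $\sqrt2$ between phases, and by Part I it remains $O(\sqrt{\kappa_x\kappa_y})$. Summing the geometric series proves the theorem. ∎

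### D.2 Proof of Corollary 6.2

For $i=0,1,\dots$, let $b_i=4^{-i}\ell$ and $f_i=f-\frac{b_i}2\|y\|^2$. Run Algorithm 2 on $f_i$ with smoothness $2\ell$ and tolerance $\sqrt{\epsilon\min\{\mu_0,b_i\}}$. The current output is the result of the last completed run.

The result of run $i$ has duality gap at most $\epsilon/2$ for $f_i$ over the whole space. Hence

$$f(\hat x,y)-f(x,\hat y)\le\frac\epsilon2+\frac{b_i}2\|y\|^2\qquad\text{for all }x,y.$$

Every run with $b_i\le\epsilon/t^2$ thus succeeds. The first such run has $b_i\ge\epsilon/(4t^2)$. By Theorem 6.1 and a geometric sum, it is completed within $\tilde O(t\sqrt{\kappa_x\ell/\epsilon})$ queries. ∎

## E Proofs for the Additional Lower Bounds

### E.1 Proof of Theorem A.1

Assume $t\ge s$ by symmetry. Let $\beta=\sqrt{t/s}$, $n=N+1$, $R=\beta\sqrt n$ and $0<\delta\le1/(2n)$.

**Part I: the functions.** Let $e_1,\dots,e_n$ be a uniformly random orthonormal frame in $\mathbb R^d$. Write $x_i=\langle e_i,x\rangle$ and $y_i=\langle e_i,y\rangle$, and set $y_{n+1}=0$. Define

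$$h(y)=\frac{y_1}\beta-\frac{y_1^2}{2\beta^2},\qquad P_k(x,y)=\frac12\sum_{i\le k}(x_i+y_i-y_{i+1}-\delta)_+^2 .$$

The function $\frac12\|x\|^2+h-P_k$ is an augmented Lagrangian (Rockafellar, 1973) for the constraints $y_i\le y_{i+1}+\delta$, $i\le k$. We modify it far from the origin.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. Let $\chi(x)=\chi_0(\|x\|/R)$ and $\rho(x)=\frac12(\|x\|-R)_+^2$. The function $P_k$ is $5$-smooth, and it vanishes at the origin together with its gradient. On the support of $\chi(x)\chi(y)$ we thus have $P_k=O(R^2)$ and $\|\nabla P_k\|=O(R)$. By the product rule, $\chi(x)\chi(y)P_k$ is $C$-smooth for an absolute constant $C$. Put

$$f_k(x,y)=\tfrac12\|x\|^2+h(y)-\chi(x)\chi(y)P_k(x,y)+2C\big(\rho(x)-\rho(y)\big).$$

This function is $C'$-smooth for an absolute constant $C'$.

We check that $f_k-h$ is convex-concave. On $\|x\|\le2R$, convexity in $x$ holds because $P_k(\cdot,y)$ is $1$-smooth, $0\le\chi(y)\le1$, and $\rho$ is convex. On $\|x\|\ge2R$, it holds because $\nabla^2\rho\succeq\frac12\mathrm{Id}$ there. A continuously differentiable function that is piecewise convex along every line is convex. The argument in $y$ is the same, using convexity of $P_k(x,\cdot)$ on $\|y\|\le2R$.

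**Part II: the saddle points.** Direct differentiation gives the following stationary points. Their components have norm at most $R$, so the modifications are inactive there.

- For $f_{n-1}$, take $x^\star=0$ and $y^\star=\beta\sum_ie_i$. The value is $1/2$.
- For $f_n$, take $x^\star=\beta^{-2}(\beta-n\delta)\sum_ie_i$ and $y^\star=\delta\sum_i(n+1-i)e_i$. The value is $\frac12-(\beta-n\delta)^2/(2\beta^2)\le\frac38$.

In both cases, convex-concavity of $f_k-h$ implies

$$f_k(\hat x,y^\star)-f_k(x^\star,\hat y)\ge\frac{(\hat y_1-y_1^\star)^2}{2\beta^2}.$$

The two values of $y_1^\star$ differ by at least $\beta/2$. Every output therefore has error at least $1/32$ for one of the two functions.

**Part III: indistinguishability.** Consider an auxiliary run in which query $k$ is answered by $f_k$. In this run, query $k$ depends only on the algorithm's random seed and on $e_1,\dots,e_k$.

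Call query $k$ *good* if one of its components has norm at least $3R$, or if $|x_i|,|y_i|<\delta/3$ for all $i>k$. At a good query, $f_k$, $f_{n-1}$ and $f_n$ have the same value and gradient.

Given $e_1,\dots,e_k$, each later frame vector is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality and a union bound, some query fails to be good with probability at most $162n^2R^2/(\delta^2(d-n))$. This is below $0.1$ for large $d$.

With probability at least $0.9$, the runs on $f_{n-1}$ and $f_n$ thus both coincide with the auxiliary run. Hence, for one of these functions and some fixed frame, the error is at least $1/32$ with probability at least $0.45$.

Finally, apply this argument to the rescaled functions $(\ell\gamma^2/C')f_k(z/\gamma)$, where $\gamma=\sqrt{st/n}$. They are $\ell$-smooth, and the two saddle points lie within radii $(0,t)$ and $(s,\gamma n^{3/2}\delta)$. Choose $\delta$ so that $\gamma n^{3/2}\delta\le\eta$. The error is at least $\ell st/(32C'n)$.

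The bounds on $N_{\rm before}$ and $N_{\rm never}$ follow as in Part I of Appendix C.3, with $\eta$ equal to the smallest coordinate in $\mathcal S$. ∎

### E.2 Proof of Proposition A.2

Follow Part III of Appendix C.3, with the dimension increased by the length of the list. The disclosed radii do not depend on the last fresh vector $g$. We may therefore choose $g$ orthogonal to every listed $\hat y$.

Use the function $f_I$ and the comparison point $x=Uq_{I'}$, which has norm at most $s_j$. The vector $(\mathrm{Id}-T_I)x$ equals $q_{I'}$ plus a multiple of $g$. For every listed point, it follows that

$$f_I(x,\hat y)=h(\hat y)-\langle q_{I'},\hat y\rangle\le\frac{\gamma^2|I'|}2,\qquad f_I(\hat x,y_I^\star)=\frac{\gamma^2|I|}2 .$$

Each listed point has gap at least $\gamma^2/2=18>4$. ∎

### E.3 Proof of Proposition A.3

In Appendix C.1, take the $e_j$ to be coordinate vectors, and set

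$$B=(\mathrm{Id}-T_I)^\top,\qquad\bar c=\gamma\sum_{j\in J}\frac{e_j}{\beta_j},\qquad\bar u_j=\gamma\beta_j .$$

The point $y_I^\star$ is feasible and has objective value $\gamma^2|I|$. Every $y$ that satisfies the upper bounds also satisfies

$$\langle\bar c,y\rangle-\langle x_I^\star,By\rangle=\gamma\sum_{j\in I}\frac{y_j}{\beta_j}\le\gamma^2|I|.$$

Hence $y_I^\star$ is optimal and $x_I^\star$ is an optimal multiplier. Changing one element of $I$ changes the optimal value by $\gamma^2$.

The conclusions of Lemma 5.3 therefore hold for the values of these programs. The assumption $\beta_j\ge1$ was used only for the smoothness of $h$, so all $\beta_j>0$ are now allowed. The arguments of Appendices C.2 and C.3 apply, with $\beta_j\le1$ wherever they exchanged the players. ∎
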